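\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\OL}{\mathrm{OL}}

\begin{document}
\begin{frontmatter}
\title{Exact Closed-Loop Dispatch of a Single Micro Gas Turbine with Uncertain Demands is PSPACE-Complete, but Polynomial for Boundedly Many Spike Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies the robust economic dispatch of a micro gas turbine whose operator may react to past demand. The turbine has a discrete state space, the tariffs are convex, non-decreasing and piecewise linear, and the demand lies in the sum of a box and a weighted $\ell^1$-ball. The best fixed schedule for this model is known to be computable in quadratic time. We prove that deciding the exact worst-case cost of the best feedback policy is PSPACE-complete, with numbers written in binary. This holds for one fixed turbine that has two operating points and no dynamics, with an $\ell^1$-ball of heat demands as the only uncertainty. We then identify the parameter that governs the difficulty: the number $k$ of spike prices, which are the products of a tariff slope and the scale of a demand spike. For every fixed $k$ and all turbines, an optimal policy can be computed in polynomial time, with exponent $O(k^2)$. Under the Exponential Time Hypothesis, the exponent must be at least linear in $k$. Finally, we consider the worst-case cost in excess of the spike-free optimum. Re-solving the fixed-schedule problem at each step approximates it within a tight factor of two, and it admits a fully polynomial approximation scheme.
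\end{abstract}
\end{frontmatter}

\section{Introduction}
A consumer who operates a combined heat and power (CHP) unit must decide how much to generate and how much to buy from the utility. For a micro gas turbine (MGT) and a known demand, Rist et al.\ \cite{Rist} solved this economic dispatch (ED) problem as a shortest-path problem. Sharf et al.\ \cite{Sharf} allowed the demand to be uncertain and computed the best schedule that is fixed in advance. They closed by asking for strategies that use the demand as it is revealed, and suggested building them from repeated calls to their algorithms. This paper determines the complexity of the best such strategy, and how much is lost by following their suggestion.

\subsection{Micro Gas Turbines}
Start-up sequences and forbidden shaft speeds make the operating range of an MGT non-convex, so the models of \cite{Rist,Sharf} are finite automata. An MGT also responds within seconds. Its operator has no physical reason to commit to a whole day in advance, which makes feedback a natural mode of operation.

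\subsection{Shortest-Path Algorithms and Revealed Demand}
The mixed uncertainty set of \cite{Sharf} combines a bounded forecast bias with demand spikes that share one budget. Against a fixed schedule, the worst demand spends the entire budget on a single spike. Only linearly many scenarios matter, and this is why the problem is easy.

The argument fails under feedback. The unspent budget acts as a threat, forcing the operator to keep paying for reserve. The worst demand may therefore spend part of the budget and retain just enough to sustain the threat. We show that these partial spikes can encode any polynomial-space computation, and that they need many different prices to do so.

\subsection{Contributions}
Throughout, tariffs are finite, convex, non-decreasing and piecewise linear, and the data are rational numbers in binary. Let $\E$ be the edge set of the dispatch graph, and let $k$ be the number of spike prices (Definition~\ref{def.prices}).
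\begin{itemize}
\item[i)] For fixed $k$, an optimal policy can be computed with $O(|\E|^{1+k(k+1)/2})$ arithmetic operations on numbers of polynomial length (Theorem~\ref{thm.poly}). This covers time-of-use tariffs with a fixed number of rates and of spike scales.
\item[ii)] For unrestricted $k$, the exact problem is PSPACE-complete, even for a fixed turbine with one state and two valve positions (Theorem~\ref{thm.pspace}). Under the Exponential Time Hypothesis (ETH), the exponent in i) cannot be made sublinear in $k$ (Theorem~\ref{thm.eth}).
\item[iii)] Measured by the worst-case cost above the spike-free optimum, the rolling-horizon strategy is within a factor of two of optimal, and this factor is tight (Theorem~\ref{thm.two}). A factor of $1+\epsilon$ is attainable in time polynomial in the input and in $1/\epsilon$ (Theorem~\ref{thm.fptas}).
\end{itemize}
Result ii) is also a statement about multistage robust optimization in general. One binary decision per stage, with no constraints linking the stages and a simplex as the uncertainty set, is already enough for PSPACE-hardness.

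Section~\ref{sec.background} presents the model and reviews related work. Section~\ref{sec.main} contains the theorems and their proofs. Section~\ref{sec.cases} solves two small instances.

\paragraph*{Preliminaries}
We write $x^+=\max\{x,0\}$. A piecewise linear function is continuous and has finitely many pieces. For a continuous function $V$ on $[0,\mu]$ and $p\ge0$, we put
\[
E_pV(b)=\max_{0\le a\le b}\{V(a)+p(b-a)\}.
\]
Thus $E_pV(b)-pb$ is the running maximum of $V(b)-pb$. It is non-decreasing, and it is locally constant wherever $E_pV>V$. We use two facts from complexity theory. Deciding the truth of a quantified Boolean formula in conjunctive normal form is PSPACE-complete \cite{SM}. ETH implies that, for some $\delta>0$, 3-SAT with $M$ clauses cannot be solved in time $O(2^{\delta M})$ \cite{IPZ}.

\section{Turbine Models, Policies, and Robust Optimization}\label{sec.background}
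This section recalls the model of \cite{Rist,Sharf} and defines its closed-loop version.

\subsection{Discrete State-Space Models and the Dispatch Graph}
The turbine has finitely many states and controls, and each transition takes a whole number of time steps. Unfolding it over a horizon $T$ gives a directed acyclic graph with source $s$, terminal $q$ and edge set $\E$. Parallel edges are allowed. The schedules are the paths from $s$ to $q$. They have at most $T+2$ edges, and we discard nodes that lie on no such path.

The demand is a vector $\xi\in\R^{2T}$, with one coordinate for power and one for heat at each time. An edge $e$ covers the set $I_e$ of coordinates belonging to its time span, and its cost is
\[
w_e(\xi)=\mathrm{fuel}_e+\sum_{i\in I_e}C_i(\xi_i-\mathrm{out}_{e,i}).
\]
Here $\mathrm{fuel}_e$ is the operating cost, $\mathrm{out}_{e,i}$ is the generated amount, and $C_i$ is the utility's tariff.

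\begin{assump}\label{as.main}
Each $C_i:\R\to\R$ is convex, non-decreasing and piecewise linear. The graph and the tariffs are listed explicitly, and all data are rational and written in binary.
\end{assump}

\subsection{Mixed Uncertainty and Closed-Loop Policies}
Fix a forecast $\xi^0$, bias bounds $\Delta_i\ge0$, spike scales $\sigma_i\ge0$ and a budget $\mu>0$. The mixed uncertainty set is
\[
\W=\Big\{\xi:\sum_i\rho_i(\xi)\le\mu\Big\},\quad
\rho_i(\xi)=\frac{(|\xi_i-\xi_i^0|-\Delta_i)^+}{\sigma_i}.
\]
It is the Minkowski sum of a box and a weighted $\ell^1$-ball, whose weights in \cite{Sharf} are $1/\sigma_i$. When $\sigma_i=0$, we read $\rho_i$ as $0$ if its numerator vanishes and as $\infty$ otherwise.

A \emph{policy} selects an outgoing edge at each node, as a function of the demand observed before that node's time. The demand along the selected edge is revealed afterwards. The \emph{closed-loop ED problem} asks for a policy with the smallest worst-case cost over $\W$. Its decision version asks whether this cost is at least a given rational $z$. The \emph{open-loop} problem allows only fixed paths, and is solved in $O(|\E|^2)$ time in \cite[Theorem~2]{Sharf}.

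\begin{defn}\label{def.prices}
The \emph{spike prices} $\pi_1<\dots<\pi_k$ are the distinct positive numbers of the form $\sigma_i\theta$, where $\theta$ is a slope of $C_i$. We put $\pi_0=0$.
\end{defn}
If $k=0$, spikes cost nothing, so we assume $k\ge1$.

\subsection{Multistage Robust Problems}
Budgeted uncertainty preserves the tractability of static combinatorial problems \cite{BS}. Multistage robust dispatch is usually approached through restricted policies, such as affine ones \cite{Lorca}. The simplex is normally the benign case: for two-stage linear problems with uncertain right-hand sides in a simplex, affine policies are optimal \cite{BG}. Using the remaining budget as a state variable is a known device; see Mannor, Mebel and Xu \cite{MMX}.

Goerigk, Lendl and Wulf \cite{GLW} proved $\Sigma_3^p$-hardness for two-stage mixed-integer programs with a continuous budget in the right-hand side. They also proved PSPACE-hardness for multistage versions of NP-hard problems, and Gr\"une et al.\ \cite{GJOW} extended this to a large class. In those reductions, the constraints of the underlying problem carry the logic. Our hard instances have no such constraints.

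The closest work in technique is that of Fearnley, Ibsen-Jensen and Savani \cite{FIS}, who proved that one-clock priced timed games are PSPACE-hard. We borrow their idea of laying out truth assignments along one real axis and evaluating quantifiers by running extrema. In their games, both players select edges and both can move the clock. In dispatch, the demand cannot select an edge and the operator cannot spend the budget, so their gadgets are unavailable. The two models also behave differently. Their games have exponentially many breakpoints with two cost rates and are NP-hard with three, whereas dispatch is polynomial for any fixed number of prices.

\section{Closed-Loop Economic Dispatch with Uncertain Demands}\label{sec.main}
Assumption~\ref{as.main} is in force throughout this section.

\subsection{The Remaining Budget as a State}
Let $g_e(\eta)$ be the maximum of $w_e(\xi)$ subject to $\sum_{i\in I_e}\rho_i(\xi)\le\eta$. By monotonicity and convexity, it is attained by taking the largest bias and placing the whole spike in one coordinate, as in \cite{Sharf}. So $g_e$ is a maximum of convex non-decreasing piecewise linear functions, and its slopes lie in $\{\pi_0,\dots,\pi_k\}$.

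\begin{prop}\label{prop.bellman}
The optimal closed-loop cost is $V_s(\mu)$, where $V_q=0$ and
\begin{equation}\label{eq.bellman}
V_u(b)=\min_{e=u\to v}\ \max_{0\le\eta\le b}\{g_e(\eta)+V_v(b-\eta)\}
\end{equation}
for $b\in[0,\mu]$. Selecting a minimizing edge is an optimal policy.
\end{prop}
\begin{proof}
After any history, let $b$ be $\mu$ minus the sum of $\rho_i$ over the observed coordinates. The possible futures are exactly those in which the remaining $\rho_i$ sum to at most $b$. The claim follows by backward induction. Each $V_v$ is continuous and non-decreasing, so it makes no difference whether the demand on $e$ uses exactly $\eta$ or at most $\eta$.
\end{proof}

We can write $g_e(\eta)=g_e(0)+\max_j p_j(\eta-y_j)^+$, with at most $k$ terms and all $y_j\ge0$. By convexity, the maximum of $\sum_jp_j(\eta_j-y_j)^+$ over all splittings $\eta=\sum_j\eta_j$ equals $g_e(\eta)-g_e(0)$. Replacing $e$ by a path with one term on each edge therefore preserves \eqref{eq.bellman} at the original nodes. We obtain a \emph{normalized graph} with $m\le k|\E|$ edges, each with
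\[
g_e(\eta)=c_e+p_e(\eta-y_e)^+,\qquad p_e\in\{\pi_0,\dots,\pi_k\}.
\]
For its edges $e=u\to v$, the recursion becomes
\begin{equation}\label{eq.normal}
\begin{aligned}
R_e&=E_{p_e}V_v-p_ey_e,\\
U_e&=c_e+\max\{V_v,R_e\},\qquad V_u=\min_{e=u\to v}U_e.
\end{aligned}
\end{equation}
We will repeatedly use the inequality
\begin{equation}\label{eq.growth}
R_e(b')\ge R_e(b)+p_e(b'-b)\qquad(b'\ge b).
\end{equation}

\begin{lem}\label{lem.bits}
The functions in \eqref{eq.normal} are piecewise linear with slopes in $\{\pi_0,\dots,\pi_k\}$. Their intercepts and breakpoints have polynomial bit length, with a common denominator computable in polynomial time. The decision problem is in PSPACE.
\end{lem}
\begin{proof}
Rescale the budget and the costs so that all data are integers, and put $D=\prod_{i<j}(\pi_j-\pi_i)$. Suppose that $V_v$ has the stated slopes and has intercepts in $D^{-h}\Z$. Its breakpoints then lie in $D^{-h-1}\Z$. A piece of $E_pV_v$ is either a piece of $V_v$, or has the form $V_v(a)+p(b-a)$ with $a$ equal to $0$ or to a breakpoint. Its intercept is thus in $D^{-h-1}\Z$. Minima and maxima create no new lines. By induction, $D^{m+1}$ is a common denominator. All values are bounded in terms of $\sum_e(|c_e|+p_ey_e)$ and $\pi_k\mu$.

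The maximum defining $E_pV_v(b)$ is attained at $0$, at $b$, or at a breakpoint. Hence $V_s(\mu)$ can be evaluated by depth-first recursion over budgets in $D^{-m-1}\Z\cap[0,\mu]$, which takes polynomial space.
\end{proof}

\subsection{Boundedly Many Spike Prices}
Algorithm~\ref{alg.exact} carries out \eqref{eq.normal} on lists of linear pieces. Each operation may double the length of a list, so the obvious bound on its running time is exponential in $T$. We show that this growth cannot be sustained with few prices.

\begin{algorithm}
\caption{Optimal Closed-Loop Dispatch}\label{alg.exact}
{\bf Input:} A dispatch graph, tariffs, and a set $\W$.\\
{\bf Output:} The optimal cost and an optimal policy.
\begin{algorithmic}[1]
\State Form the normalized graph and set $V_q=0$.
\For{each node $u\ne q$, in reverse topological order}
\State For each $e=u\to v$, compute $R_e$ and $U_e$ by sweeping the pieces of $V_v$ from left to right.
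\State Let $V_u$ be the lower envelope of these $U_e$.
\EndFor
\State {\bf return} $V_s(\mu)$, and the policy that minimizes $U_e(b)$ when the remaining budget is $b$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm.poly}
Each $V_u$ has at most
\[
(k+1)\,3^k\,(k|\E|+1)^{k(k+1)/2}
\]
linear pieces. For fixed $k$, Algorithm~\ref{alg.exact} solves the closed-loop ED problem with $O(|\E|^{1+k(k+1)/2})$ arithmetic operations after normalization, on numbers of polynomial length.
\end{thm}
\begin{proof}
Call $e=u\to v$ \emph{active} at $b$ if $R_e(b)>V_v(b)$. The set of such $b$ is a finite union of relatively open intervals, whose components we call the \emph{runs} of $e$. On each run, $R_e$ and $U_e$ are affine with slope $p_e$. An edge with $p_e=0$ has no runs.

The endpoints of all runs of edges with $p_e\le\pi_i$ cut $(0,\mu)$ into open intervals, called the \emph{cells of level $i$}. There is one cell of level $0$. Fix $i\ge1$ and a cell $J$ of level $i-1$. We bound the number of cells of level $i$ inside $J$. An edge with $p_e<\pi_i$ is active either nowhere in $J$ or throughout $J$. In the latter case we call it \emph{frozen}.

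\emph{Step 1: convex majorants.}
Let $w\in J$. A path is \emph{low at $w$} if two conditions hold:
\begin{itemize}
\item each of its edges $e=u\to v$ satisfies $U_e(w)=V_u(w)$;
\item it consists of edges inactive at $w$, followed either by the terminal $q$ or by one frozen edge.
\end{itemize}
Suppose that $w$ is not a breakpoint of any function in \eqref{eq.normal}, and that $V_u$ has slope below $\pi_i$ at $w$. Then there is a low path from $u$. Indeed, a minimizing edge $e=u\to v$ has $U_e=V_u$ near $w$. If $e$ is active, then $p_e<\pi_i$ and $e$ is frozen. Otherwise $U_e=c_e+V_v$ near $w$, and we continue from $v$.

Given a low path, we define functions $F_u$ on $J\cap[w,\mu]$, working backwards. At $q$ we take $F_q=0$, and at the tail $u$ of a final frozen edge $e$ we take $F_u=U_e$. In both cases, this last function is affine with slope below $\pi_i$. For an inactive edge $e=u\to v$ of the path, we put
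\[
F_u=c_e+\max\{F_v,\ell_e\},\qquad \ell_e(b)=R_e(w)+p_e(b-w).
\]
Each $F_u$ is convex, has slopes in $\{\pi_0,\dots,\pi_k\}$, and satisfies $F_u(w)=V_u(w)$.

We claim that $F_u\ge V_u$. Assume $F_v\ge V_v$, and consider the terms $V_v(a)+p_e(b-a-y_e)$ whose maximum is $R_e(b)$. Those with $a\le w$ are at most $\ell_e(b)$. For $a\in[w,b]$, replace $V_v$ by $F_v$. The result is convex in $a$, so it is largest at an endpoint. At $a=w$ it is at most $\ell_e(b)$, and at $a=b$ it is at most $F_v(b)$. Thus $V_u\le U_e\le F_u$. We call the function at the first node the \emph{majorant} of the path.

\emph{Step 2: chains.}
For $i<r\le k+1$, an \emph{$r$-chain} is a sequence of non-overlapping intervals $[w,w']\subset J$ with $w<w'$. Each interval carries a path that is low at $w$, and whose majorant has left slope at least $\pi_r$ at $w'$. Here $\pi_{k+1}=\infty$. Let $N_r$ be the supremum of the lengths of $r$-chains, so that $N_{k+1}=0$. We show that
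\begin{equation}\label{eq.chain}
N_r\le m(N_{r+1}+1)\qquad(i<r\le k).
\end{equation}

Take an interval $[w,w']$ of an $r$-chain. Along its path, the left slope at $w'$ starts at $\pi_r$ or more and ends below $\pi_r$. Charge the interval to an inactive edge $e=u\to v$ where this slope is at least $\pi_r$ for $F_u$ and below $\pi_r$ for $F_v$. Just to the left of $w'$ we must have $F_u=c_e+\ell_e$. Therefore $p_e\ge\pi_r$ and $\ell_e(w')>F_v(w')$.

Let the next interval charged to $e$ start at $w^*\ge w'$. The edge $e$ is inactive at $w^*$, so \eqref{eq.growth} gives
\[
F_v(w^*)\ge V_v(w^*)\ge R_e(w^*)\ge\ell_e(w^*).
\]
The convex function $F_v$ has caught up with $\ell_e$ from below. Its left slope at $w^*$ therefore exceeds $p_e$, and is at least $\pi_{r+1}$. The intervals $[w,w^*]$ obtained in this way for a fixed $e$, with the subpaths starting at $v$, form an $(r+1)$-chain. So at most $N_{r+1}+1$ intervals are charged to each edge. This proves \eqref{eq.chain}, and hence $N_{i+1}+1\le(m+1)^{k-i}$.

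\emph{Step 3: counting runs.}
Let $e=u\to v$ have $p_e=\pi_i$, and let $a_1<\dots<a_h$ be the left endpoints of its runs that lie in $J$. Just to the right of $a_j$, the slope of $V_v$ is below $\pi_i$. Choose a point $w_j$ there, inside the run and away from all breakpoints, and choose a low path from $v$ at $w_j$. For $j<h$, the edge $e$ is active at $w_j$ and inactive at $a_{j+1}$. By \eqref{eq.growth},
\[
V_v(a_{j+1})\ge R_e(a_{j+1})>V_v(w_j)+\pi_i(a_{j+1}-w_j).
\]
So the majorant has left slope at least $\pi_{i+1}$ at $a_{j+1}$. The intervals $[w_j,a_{j+1}]$ form an $(i+1)$-chain, whence $h\le(m+1)^{k-i}$.

The runs of $e$ have at most $2h+1$ endpoints in $J$. Thus $J$ contains at most $3(m+1)^{k-i+1}$ cells of level $i$. Multiplying over $i$, there are at most $3^k(m+1)^{k(k+1)/2}$ cells of level $k$.

On a cell of level $k$, every $U_e$ is either affine or equal to $c_e+V_v$. By induction, all $U_e$ and all their minima are concave there, so they have at most $k+1$ pieces on the cell. This proves the bound. Each sweep and each merge of two lists takes linear time, and Lemma~\ref{lem.bits} bounds the numbers involved.
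\end{proof}

\begin{rem}\label{rem.affine}
If every $g_e$ is affine on $[0,\mu]$, then \eqref{eq.bellman} preserves concavity. Each $V_u$ then has at most $k+1$ pieces, and the problem is polynomial even for unrestricted $k$.
\end{rem}

\subsection{Arbitrarily Many Spike Prices}
We now show that one very simple turbine is hard to dispatch optimally.

\begin{exam}[The valve turbine]\label{ex.valve}
The turbine has one state and two controls, each lasting one time step. With the bypass valve closed, it generates $2$ units of power and $2$ of heat. With the valve open, it generates $1$ unit of power and $3$ of heat. The fuel costs are equal, and we take them to be zero.

A time step is described by a triple $(p,y,c)$, with $p,c\ge0$ and $0\le y\le\mu$. There is no bias. The power demand is exactly $2$, and its tariff is $cx^+$. The heat forecast is $2-y/\mu$, its spike scale is $1/\mu$, and its tariff is $\mu px^+$. Opening the valve then costs $c$, whatever the demand. Closing it costs $p(\eta-y)^+$ under an upward spike that uses budget $\eta$.
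\end{exam}

Prepending the step $(p,y,c)$ to a horizon with value function $V$ gives the value function
\begin{equation}\label{eq.step}
\St V=\min\big\{V+c,\ \max\{V,\ E_pV-py\}\big\}.
\end{equation}
We call this \emph{applying} the step, and we call $p$ its price. Instances are built backwards in time from $V=0$.

\begin{thm}\label{thm.pspace}
The decision version of the closed-loop ED problem is PSPACE-complete. It remains so for the instances of Example~\ref{ex.valve}.
\end{thm}

The reduction prepares exponentially many budget levels at which the demand is willing to stop spending. One step then acts on the interval above each of these levels, on all of them at once.

\begin{defn}
A point $a$ is a \emph{$\lambda$-anchor} of $V$ if $V(a)-V(b)\ge\lambda(a-b)$ for all $b\in[0,a]$.
\end{defn}

\begin{lem}\label{lem.anchor}
Let $V$ be non-decreasing, and apply a step $(p,y,c)$.
\begin{itemize}
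\item[(a)] If $a$ is a $\lambda$-anchor of $V$ and $p\le\lambda$, then $\St V(a)=V(a)$ and $a$ is a $\lambda$-anchor of $\St V$.
\item[(b)] If $V$ is $L$-Lipschitz on an interval and $p\le L$, then so is $\St V$.
\item[(c)] If $a$ is a $p$-anchor and $b\ge a$, the maximum defining $E_pV(b)$ is attained in $[a,b]$. If $V$ is also $p$-Lipschitz on $[a,r]$, then on that interval
\begin{gather*}
\St V=\min\{V+c,\max\{V,\ell\}\},\\
\ell(b)=V(a)+p(b-a-y).
\end{gather*}
\end{itemize}
\end{lem}
\begin{proof}
We have $V\le\St V\le E_pV$. In (a), the anchor inequality gives $E_pV(b)\le V(a)-\lambda(a-b)$ for $b\le a$, and both claims follow. In (b), take $b<b'$ in the interval. Whether the maximizer for $E_pV(b')$ lies before or after $b$, we get $0\le E_pV(b')-E_pV(b)\le L(b'-b)$. Minima and maxima preserve this bound. In (c), the function $V(b)-pb$ on $[0,a]$ is largest at $a$. Under the extra hypothesis it is also non-increasing on $[a,r]$.
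\end{proof}
We call $\ell$ the \emph{line of the step from $a$}.

Next we lay out words along the budget axis. Fix integers $N\ge2$, $n\ge1$ and $\Lambda\ge2$, and put $d_j=N^{n-j}\Lambda$ and $\mu=d_0$. For a word $\nu$ of length $j\le n$ over $\{0,\dots,N-1\}$, let
\[
x_\nu=\sum_{i\le j}\nu_id_i,\qquad r_\nu=x_\nu+d_j.
\]
The letter $\omega$ always denotes a word of length $n$. A function of $\omega$ is \emph{additive} if it is a sum of functions of single letters, and \emph{affine} if it equals $\alpha_0+\sum_i\alpha_i\omega_i$. Such functions are evaluated on shorter words by padding with zeros.

A \emph{marking} is an additive function $\tau$ with $x_\omega+1\le\tau(\omega)\le r_\omega$. It defines nested segments $S_\nu=[\tau(\nu),r_\nu]$. The next lemma turns all the marks into anchors with few steps.

\begin{lem}\label{lem.ruler}
Let $\tau$ be a marking. Let $V$ be non-decreasing and $\lambda$-Lipschitz, where $\lambda\ge1$, and suppose that $V(\tau(\omega))$ is affine in $\omega$. Put $\lambda_j=(3\mu^3)^{n-j}\lambda$. There are $1+n(N-1)$ explicit steps, with prices among $2\mu\lambda_0,\dots,2\mu\lambda_n$, that transform $V$ into a function $V'$ such that:
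\begin{itemize}
\item[(a)] $\tau(\nu)$ is a $\lambda_j$-anchor of $V'$ whenever $|\nu|=j$;
\item[(b)] $V'$ is $2\mu\lambda_j$-Lipschitz on $S_\nu$ whenever $|\nu|=j-1$ and $1\le j\le n$;
\item[(c)] $V'-V$ is constant on each $S_\omega$, and this constant is an explicit affine function of $\omega$.
\end{itemize}
\end{lem}
\begin{proof}
Stage $j$, for $j=0,\dots,n$, uses $c=\mu\lambda_j$ and $p=2\mu\lambda_j$. We first describe one \emph{insertion}. Suppose that the current function $W$ has a $p$-anchor $a$ and is $p$-Lipschitz on $[a,r]$. Let $a+1\le t\le r$, and suppose that $W$ is $\lambda$-Lipschitz on $[t-1,t]$. Apply the step $(p,y,c)$ with
\begin{equation}\label{eq.insert}
y=t-a-\frac{W(t)-W(a)+c}{p}.
\end{equation}
Let $\ell$ be its line from $a$. The difference $\ell-W$ is non-decreasing on $[a,r]$. It equals $c$ at $t$, and is at most $c-p+\lambda\le0$ at $t-1$. Its value at $a$ is $-py$, so $y\ge0$, and clearly $y\le\mu$. By Lemma~\ref{lem.anchor}(c), the step changes nothing on $[a,t-1]$ and adds $c$ on $[t,r]$. For $b\in[a,t]$,
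\[
\St W(t)-\St W(b)\ge\min\{c,\,p(t-b)\}\ge\lambda_j(t-b).
\]
As $a$ remains a $p$-anchor, $t$ has become a $\lambda_j$-anchor.

We maintain the following property after stage $j$. For every $\nu$ of length $j$, the point $\tau(\nu)$ is a $\lambda_j$-anchor, and on $S_\nu$ the current function is
\[
V+\mu\lambda_0+\sum_{1\le i\le j}\mu\lambda_i\nu_i.
\]
Stage $0$ is one insertion with $a=0$, $r=\mu$ and $t=\tau(0\cdots0)$.

In stage $j\ge1$, fix $\nu$ of length $j-1$, and take $a=\tau(\nu)$ and $r=r_\nu$. Since $p\le\lambda_{j-1}$, the point $a$ is a $p$-anchor. Insert at $t=\tau(\nu i)$ for $i=1,\dots,N-1$, in this order. We have $t-1\ge x_{\nu i}=r_{\nu(i-1)}$. So $[t-1,t]$ lies to the right of the earlier insertions, and the function there is $V$ plus a constant. The function stays $p$-Lipschitz on $S_\nu$ by Lemma~\ref{lem.anchor}(b). The hypotheses of each insertion therefore hold.

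The $i$th insertion adds $c$ on $S_{\nu i},\dots,S_{\nu(N-1)}$. It changes nothing between $a$ and $r_{\nu(i-1)}$, so the anchors already created there survive. The number \eqref{eq.insert} does not depend on $\nu$, because $\tau$ is additive and $V\circ\tau$ is affine. Hence the same $N-1$ steps work for all $\nu$ at once.

Stages after the $j$th have prices at most $2\mu\lambda_{j+1}\le\lambda_j$. Lemma~\ref{lem.anchor}(a) and (b) now give (a) and (b), and the property for $j=n$ is (c).
\end{proof}

Consider a sentence
\begin{equation}\label{eq.sentence}
Q_1\omega_1\cdots Q_n\omega_n:\quad f_1(\omega)\ge0,\ \dots,\ f_M(\omega)\ge0.
\end{equation}
Here $M\ge1$, and the $f_l$ are additive and integer-valued, with $|f_l|\le K$ for an integer $K\ge1$. Each $Q_j$ is $\exists$ or $\forall$, and we allow $\forall$ only when $N=2$.

\begin{prop}\label{prop.reduction}
From \eqref{eq.sentence} one can construct an instance of Example~\ref{ex.valve} and an integer $z$ such that $V_s(\mu)\le z$, with equality if and only if the sentence is true. The instance has $O(MnN)$ steps and at most $(M+1)(n+1)+M+2n$ spike prices. The bit length of each number, and the work per step, are polynomial in $M$, $n$, $\log N$ and $\log K$.
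\end{prop}
\begin{proof}
Put $o_l=(2K+1)l$ and $\Lambda=o_M+K+1$. We write $V$ for the current value function, initially zero.

\emph{Step 1: the inequalities.}
For $l=0,\dots,M$, we arrange the following for some affine function $A$:
\begin{itemize}
\item $V=A(\omega)$ on $[x_\omega+o_l,\,x_\omega+o_M]$;
\item $V(r_\omega)\le A(\omega)+l$, with equality if and only if $f_1(\omega),\dots,f_l(\omega)$ are all non-negative.
\end{itemize}
This holds for $l=0$. Assume it for $l-1$, and use the marking
\[
\tau(\omega)=x_\omega+o_l-K-f_l(\omega)\in[x_\omega+o_{l-1}+1,\ x_\omega+o_l].
\]
Let $\lambda$ be the larger of $M$ and the largest price used so far, so that $V$ is $\lambda$-Lipschitz. Apply Lemma~\ref{lem.ruler}, and absorb the constants of its part (c) into $A$. Now $\tau(\omega)$ is a $\lambda$-anchor with value $A(\omega)$, and $V$ is still $\lambda$-Lipschitz on $S_\omega$.

Next apply the step $(\lambda,\ \Lambda-o_l+K-l/\lambda,\ 1)$, whose second entry lies in $[0,\mu]$. Its line from $\tau(\omega)$ is
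\[
\ell(b)=A(\omega)+l+\lambda\big(b-r_\omega+f_l(\omega)\big).
\]
For $b\le x_\omega+o_M=r_\omega-K-1$, this is at most $A(\omega)$. The first property follows. At $r_\omega$, the new value is
\[
\min\big\{V(r_\omega)+1,\ \max\{V(r_\omega),\,A(\omega)+l+\lambda f_l(\omega)\}\big\}.
\]
It is at most $A(\omega)+l$. Equality holds exactly when $V(r_\omega)=A(\omega)+l-1$ and $f_l(\omega)\ge0$. This is the second property.

\emph{Step 2: anchors for the quantifiers.}
Apply Lemma~\ref{lem.ruler} once more, with $\tau(\omega)=x_\omega+o_M$ and with $\lambda$ chosen by the same rule. From now on, $\tau$, $S_\nu$ and $\lambda_j$ refer to this application. Let $A(\omega)=\alpha_0+\sum_j\alpha_j\omega_j$ be the resulting value at $\tau(\omega)$.

For $|\nu|=j$, let $\Phi(\nu)$ be the sentence obtained by deleting the first $j$ quantifiers and substituting $\nu$ for their variables. For $j=n,\dots,0$, we find an integer $\kappa_j\in[0,\lambda_j]$ and arrange that, for all $\nu$ of length $j$,
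\begin{equation}\label{eq.invariant}
V(r_\nu)\le A(\nu)+\kappa_j,\quad\text{with equality iff $\Phi(\nu)$ holds}.
\end{equation}
The further steps used to reach level $j$ will have prices at most $\lambda_j$. For $j=n$, no steps are needed and $\kappa_n=M$.

\emph{Step 3: eliminating one quantifier.}
Assume \eqref{eq.invariant} for some $j\ge1$. Fix $\nu$ of length $j-1$, and abbreviate $a=\tau(\nu)$, $r_i=r_{\nu i}$ and $d=d_j$. Note that $1\le r_0-a\le d-1$ and $r_{N-1}=r_\nu$. By Lemmas~\ref{lem.anchor} and~\ref{lem.ruler}, $a$ is a $\lambda_{j-1}$-anchor with value $A(\nu)$, and $V$ is $2\mu\lambda_j$-Lipschitz on $S_\nu$. Lemma~\ref{lem.ruler}(b) also gives $0\le\alpha_j\le2\mu\lambda_jd\le\mu^2\lambda_j$. Define
\[
p=2\mu^2\lambda_j,\quad c=pd-\alpha_j,\quad \kappa_{j-1}=\kappa_j+c+(N-1)pd.
\]
Then $c>p(d-1)$, $p<\lambda_{j-1}$, and $\kappa_{j-1}\le\lambda_j+p\mu\le\lambda_{j-1}$.

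Introduce the reference line
\[
G(b)=A(\nu)+\kappa_j+c+p(b-r_0).
\]
It satisfies $G(r_i)=A(\nu i)+\kappa_j+(i+1)c$ and $G(r_\nu)=A(\nu)+\kappa_{j-1}$. As $V$ is $p$-Lipschitz on $S_\nu$, \eqref{eq.invariant} gives
\begin{equation}\label{eq.below}
V+(i+1)c\le G\quad\text{on }[r_i,r_\nu].
\end{equation}
Equality holds at $r_i$ if $\Phi(\nu i)$ is true. Otherwise the inequality is strict throughout.

Let $h=N$ if $Q_j=\exists$, and $h=1$ if $Q_j=\forall$. For $i=0,\dots,h-1$, in this order, apply the step $(\lambda_{j-1},y_i,c)$ with
\[
y_i=r_i-a-\frac{G(r_i)-A(\nu)}{\lambda_{j-1}}.
\]
This number does not depend on $\nu$. The fraction lies in $[0,1]$, so $y_i\in[0,\mu]$. Lemma~\ref{lem.anchor} applies to each of these steps on $S_\nu$, and the line from $a$ is
\[
\ell_i(b)=G(r_i)+\lambda_{j-1}(b-r_i).
\]
On $[a,r_i-1]$ we have $\ell_i\le A(\nu)$, so step $i$ changes nothing there. On $[r_i,r_\nu]$ we have $\ell_i\ge G$. By \eqref{eq.below} and induction on $i$, step $i$ turns $V+ic$ into $V+(i+1)c$ there. Let $W$ be the function after these $h$ steps.

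We claim that $W\le G$ on $S_\nu$, with equality somewhere if and only if $\Phi(\nu i)$ holds for some $i<h$. For $b\in S_\nu$, let $\beta$ be the number of indices $i<h$ with $r_i\le b$. The description of the steps gives
\[
W(b)\le\max\{V(b)+\beta c,\ \ell_\beta(b)\},
\]
where the second term is omitted if $\beta=h$. That term is strictly below $G(b)$, since $b<r_\beta$ and $\lambda_{j-1}>p$. If $\beta=0$, the first term is at most $A(\nu)+\kappa_j$. This is strictly below $G(b)$, since $p(r_0-b)\le p(d-1)<c$. If $\beta\ge1$, the first term is governed by \eqref{eq.below} with $i=\beta-1$. Finally, $W(r_i)=V(r_i)+(i+1)c$ for $i<h$, so a true $\Phi(\nu i)$ does give equality. The claim follows.

Since $a$ is a $p$-anchor and $G$ has slope $p$,
\[
E_pW(r_\nu)=G(r_\nu)+\max_{S_\nu}(W-G).
\]
This is at most $A(\nu)+\kappa_{j-1}$, with equality if and only if $\Phi(\nu i)$ holds for some $i<h$. One more step finishes the level.
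\begin{itemize}
\item If $Q_j=\exists$, apply $(p,0,\kappa_{j-1})$. Since $W(r_\nu)\ge A(\nu)$, the new value at $r_\nu$ is $E_pW(r_\nu)$.
\item If $Q_j=\forall$, apply $(p,0,c)$. Here $N=2$, and the new value at $r_\nu=r_1$ is $\min\{V(r_1)+2c,\ E_pW(r_1)\}$. Both terms are at most $G(r_1)$. The first equals it exactly when $\Phi(\nu1)$ holds, and the second exactly when $\Phi(\nu0)$ holds.
\end{itemize}
In both cases \eqref{eq.invariant} holds for $j-1$.

For the empty word we have $r_\nu=\mu$, so we take $z=\alpha_0+\kappa_0$. We used Lemma~\ref{lem.ruler} $M+1$ times, one extra step for each inequality, and at most $N+1$ steps with two prices for each quantifier. Each use of Lemma~\ref{lem.ruler} has largest price $2\mu(3\mu^3)^n\lambda$. All numbers thus have $O(Mn\log\mu)$ bits, and all are given by explicit formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.pspace}]
Membership is part of Lemma~\ref{lem.bits}. For hardness, take a quantified Boolean formula with $n$ variables and $M$ clauses. Let $N=2$, and let $f_l(\omega)$ be the number of true literals in clause $l$, minus one. Proposition~\ref{prop.reduction} is then a polynomial-time reduction.
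\end{proof}

\begin{thm}\label{thm.eth}
Assume ETH. There is a constant $\gamma>0$ such that, for every sufficiently large fixed $k$, no algorithm decides all instances of Example~\ref{ex.valve} with at most $k$ spike prices in time $O(L^{\gamma k})$, where $L$ is the input length.
\end{thm}
\begin{proof}
The textbook reduction from 3-SAT to Subset Sum \cite{CLRS} produces linearly many integers of linear length. So there is $\delta>0$ such that Subset Sum with $R$ integers of $O(R)$ bits cannot be solved in time $O(2^{\delta R})$.

Let $n=\lfloor(k-5)/5\rfloor$, which exceeds both $k/6$ and $1/\delta$ for large $k$. As in \cite{PW}, split the integers into $n$ groups of size $\lceil R/n\rceil$, padding with zeros. Let the letter $\omega_i$ select a subset of group $i$, so that $N=2^{\lceil R/n\rceil}$. Let $f_1$ be the selected sum minus the target, let $f_2=-f_1$, and make all quantifiers existential.

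Proposition~\ref{prop.reduction} gives an instance with at most $5n+5\le k$ prices. Its length and construction time are $2^{R/n}R^{O(1)}$. An algorithm with $\gamma=\delta/7$ would solve it in time $2^{6\delta R/7}R^{O(k)}$, a contradiction.
\end{proof}

\begin{rem}
Recognizing an optimal first move is also PSPACE-hard. Apply one more step $(p,\ \mu-(z+1)/p,\ 1)$, with $p$ larger than $z+1$ and than all earlier prices. Closing the valve then has worst-case cost $z+1$, while opening it has worst-case cost $V(\mu)+1$. So closing is optimal exactly when the sentence is true.
\end{rem}

\begin{rem}
The power demand in Example~\ref{ex.valve} has spike scale zero, but this is not essential. By Lemma~\ref{lem.bits}, a false sentence gives a cost below $z$ by a computable margin of polynomial bit length. A power spike scale $\sigma>0$ raises the cost by between $0$ and $\sigma\mu c_{\max}$, where $c_{\max}$ is the largest power price. A sufficiently small $\sigma$ therefore preserves the answer.
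\end{rem}

\subsection{Rolling Horizons and Approximation}
We return to the original dispatch graph. The number $V_s(0)$ is the optimal cost when there are no spikes. The \emph{premium} of a policy is its worst-case cost minus $V_s(0)$. The optimal premium is $Z^\star=V_s(\mu)-V_s(0)$.

Let $\OL_u(b)$ be the optimal open-loop cost from $u$ with budget $b$. By \cite{Sharf}, it is the minimum over paths $\Gamma$ from $u$ to $q$ of
\begin{equation}\label{eq.open}
\sum_{e\in\Gamma}g_e(0)+\max_{e\in\Gamma}\{g_e(b)-g_e(0)\}.
\end{equation}
The \emph{rolling-horizon policy} solves this problem at every node, for the whole remaining horizon and the remaining budget, and takes the first edge of the solution.

\begin{thm}\label{thm.two}
The optimal open-loop schedule and the rolling-horizon policy both have premium at most $2Z^\star$. For each of them, the factor $2$ cannot be lowered, even for the valve turbine.
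\end{thm}
\begin{proof}
Let $\Gamma$ be the path that the optimal policy follows when no spike occurs. Then $\sum_{e\in\Gamma}g_e(0)\le V_s(\mu)$. Take $e=u\to v$ in $\Gamma$, and let $C$ be the spike-free cost of the part of $\Gamma$ before $e$. The demand may spend its whole budget on $e$, so $C+g_e(\mu)+V_v(0)\le V_s(\mu)$. We also have $C+g_e(0)+V_v(0)\ge V_s(0)$. Subtracting gives $g_e(\mu)-g_e(0)\le Z^\star$. By \eqref{eq.open}, $\OL_s(\mu)\le V_s(0)+2Z^\star$.

If $e=u\to v$ is the first edge of an optimal open-loop path, then $g_e(\eta)+\OL_v(b-\eta)\le\OL_u(b)$ for all $\eta\in[0,b]$. By induction, the rolling-horizon policy costs at most $\OL_s(\mu)$. Tightness is shown in Section~\ref{sec.tight}.
\end{proof}

Theorem~\ref{thm.two} locates $Z^\star$ within a factor of two. This lets us round costs in the manner familiar from constrained shortest paths \cite{Hassin}.

\begin{thm}\label{thm.fptas}
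For every $\epsilon\in(0,1)$, a policy with premium at most $(1+\epsilon)Z^\star$ can be computed in time polynomial in the input length and in $1/\epsilon$.
\end{thm}
\begin{proof}
Compute $Z=\OL_s(\mu)-V_s(0)$, which lies in $[Z^\star,2Z^\star]$. If $Z=0$, the open-loop schedule is optimal. Otherwise put $\theta=\epsilon Z/(2T+4)$. For $e=u\to v$, define the non-negative integer cost
\[
\hat g_e(\eta)=\big\lfloor\big(g_e(\eta)+V_v(0)-V_u(0)\big)/\theta\big\rfloor.
\]
Along any path, $\sum g_e-V_s(0)$ exceeds $\theta\sum\hat g_e$ by between $0$ and $(T+2)\theta\le\epsilon Z^\star$. It therefore suffices to find an optimal policy for the costs $\hat g_e$. Its value is at most $(2T+4)/\epsilon$.

Let $\eta_e(i)$ be the least $\eta\ge0$ with $\hat g_e(\eta)\ge i$. Let $B_u(j)$ be the least budget with which the demand can force a rounded cost of at least $j$ from $u$. Either may be infinite. Then $B_u(0)=0$, $B_q(j)=\infty$ for $j\ge1$, and
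\[
B_u(j)=\max_{e=u\to v}\ \min_{0\le i\le j}\{\eta_e(i)+B_v(j-i)\}.
\]
Tabulating this for $j\le(2T+4)/\epsilon+1$ takes $O(|\E|T^2/\epsilon^2)$ operations. At node $u$ with budget $b$, the policy finds the least $j$ with $B_u(j)>b$ and takes an edge attaining the maximum. By induction, its remaining rounded cost is at most $j-1$, which is optimal.
\end{proof}

\subsection{Discussion about Prices and Algorithms}
Unless $\mathrm{P}=\mathrm{PSPACE}$, four ingredients are needed together for hardness. The operator must use feedback, since the open-loop problem is polynomial \cite{Sharf}. Spikes must cross kinks of the tariffs, as happens when a heat surplus turns into a deficit (Remark~\ref{rem.affine}). The number of spike prices must be unbounded (Theorem~\ref{thm.poly}). The answer must be required to better than inverse-polynomial accuracy (Theorem~\ref{thm.fptas}). Start-up costs, cool-down times and ramp limits are not needed.

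The prices in our hard instances span an exponential range, so Theorem~\ref{thm.pspace} makes no claim about typical tariffs. When spike scales are fitted separately for each time of day, as in \cite{Sharf}, $k$ can be large. Theorem~\ref{thm.fptas} is then the relevant guarantee.

\section{Case Studies}\label{sec.cases}
We solve two instances of Example~\ref{ex.valve} by hand. Both have $\mu=1$, $T=2$ and $V_s(0)=0$. Steps are listed in chronological order.

\subsection{The Worst Demand Need Not Be Extreme}
Take the steps $(1,0,2)$ and $(2,0,1)$. Before the second step, the value function is $\min\{1,2b\}$. Closing the valve in the first step costs
\[
\max_{0\le\eta\le1}\big\{\eta+\min\{1,2-2\eta\}\big\}=\tfrac32,
\]
which is better than opening it. The maximum is attained only at $\eta=1/2$. If the demand were restricted to one full spike or none, the value would be $1$. The best fixed schedule costs $2$. The single-spike scenarios, which are exact in open loop, thus underestimate the closed-loop cost.

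\subsection{The Rolling Horizon Can Lose a Factor of Two}\label{sec.tight}
Take the steps $(1,0,1-\epsilon)$ and $(3/\epsilon,1-\epsilon,1)$, where $0<\epsilon<1/2$. A fixed schedule that closes the valve in the second step costs at least $3$. Closing and then opening costs $2$, and opening twice costs $2-\epsilon$. The rolling-horizon policy therefore opens the valve first. If no spike occurs, it opens again and pays $2-\epsilon$.

A better policy closes the valve first and observes the spike $\eta$. If $\eta<\epsilon$, it opens the valve and pays at most $1+\epsilon$ in total. Otherwise the remaining budget is harmless, so it keeps the valve closed and pays at most $1$. Hence $Z^\star\le1+\epsilon$, and the ratio tends to $2$ as $\epsilon\to0$.

\section{Conclusion}
We studied the dispatch of one micro gas turbine under mixed demand uncertainty and convex piecewise linear tariffs, when the operator observes the past demand. Feedback turns a problem solvable in quadratic time into a PSPACE-complete one, even without turbine dynamics. The problem is polynomial for any fixed number $k$ of spike prices. Feedback can at most halve the premium paid for spikes, and the optimal premium can be approximated arbitrarily well in polynomial time.

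The exact dependence on $k$ remains open. Our algorithm has exponent $O(k^2)$, while the lower bound under ETH is $\Omega(k)$. We have also not tested the algorithms on measured demand data.

\end{document}
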